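# The price of leak-free stacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacked conformal prediction avoids a calibration sample by reusing the training data through out-of-fold predictions. We determine how far such reuse can go in a stack with $L$ levels of arbitrary learners, if each level must be trained on inputs distributed like those it receives at prediction time. With $N$ model fits, the sample can be used $\Theta(\log N)$ times and no more. If every model must see all but a fraction $1/K$ of the data, then $(1+o(1))K^L$ fits are necessary and sufficient as $K\to\infty$. Tolerating a discrepancy does not remove the exponential cost. When each model sees a fraction $\gamma\le1/2$ of the data and $N\ge L^2$, the best average overlap between training and prediction inputs that can be guaranteed has order $\min\{1,\sqrt{\log N/(\gamma L)}\}$. When this is small, the stack can fail in a way that a separate calibration sample does not repair.

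**Keywords:** Conformal prediction, stacking, cross-fitting, prediction shift, lower bounds.

## 1. Introduction

Full conformal prediction (Vovk et al., 2005) uses every observation for both training and calibration, at the cost of repeated refitting. The inductive method (Papadopoulos et al., 2002) fits once and gives each observation a single role. Cross-conformal prediction (Vovk, 2015), the jackknife+ (Barber et al., 2021) and the tournament correction (Bhattacharyya et al., 2026) lie between these extremes. Marques F. (2025) proposed another route, through stacking (Wolpert, 1992; Breiman, 1996): with $K$ out-of-fold fits, the data that trained the base-learners serve again to train and calibrate a meta-learner. That paper proves that exchangeability passes to the second level of an oracle stack containing the future observation, and treats the feasible stack under a stability assumption. Wu et al. (2026) give a different conformalization, also with one level of base-learners.

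It is natural to repeat the step. Calibrating a flexible meta-learner out of fold already adds a level. AutoGluon stacks several levels (Erickson et al., 2020), and boosting has hundreds. However, out-of-fold prediction does not compose. A response enters a model, that model produces features for other units, and those features train the model that is supposed to predict the response out of sample. Prokhorenkova et al. (2018) call such a mismatch between training and prediction inputs *prediction shift*. The standard remedies are disjoint samples, their ordered scheme, and nested cross-validation (Stone, 1974); Peyrot and Petit (2026) give software for fold schedules of this kind. The first two remedies leave little data to most levels, and the third needs exponentially many fits. We know of no earlier result deciding whether a better arrangement avoids both costs.

We show that none does, and give matching constructions. The starting point is that a leak-free stack behaves like an approximate membership filter whose memory states are the fitted models. Accordingly, the lower bound in Theorem 4 adapts the counting argument of Carter et al. (1978), and its construction parallels the insertion-only filters of Kuszmaul and Walzer (2024). Unlike a filter, a stack may choose which units each model uses, and it may tolerate some leakage. Theorems 3 and 5 account for these freedoms and need different arguments.

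Section 2 defines deep stacks and identifies the part of exchangeability that a feasible stack can retain. Section 3 determines the cost of retaining it exactly. Section 4 treats the approximate problem and its consequences for prediction sets. Section 5 discusses the scope of the results.

## 2. Deep stack

Let $\{(X_i,Y_i)\}_{i=1}^{n+1}$ be exchangeable, with $(X_{n+1},Y_{n+1})$ the future pair. Logarithms are natural unless a base is shown.

A *design* is a finite set of nodes arranged in levels $1,\dots,L+1$. Level $L+1$ has a single node, the *root*, which stands for the final meta-learning or calibration step. The other nodes are the *fits*, and $N$ is their number. Each node $v$ has a nonempty training set $T_v\subset\{1,\dots,n\}$ of size $m_v$. If $v$ has level $\ell\ge2$, each $i\in T_v$ has a *supplier* $s(v,i)$ of level $\ell-1$, which computes the features of unit $i$ for $v$. A design may be drawn at random, independently of the data, in which case we condition on it.

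Level $\ell$ has an arbitrary measurable learner $\hat\mu_\ell$ with vector output. A node of level 1 is trained on $\mathcal S_v=\{(X_i,Y_i)\}_{i\in T_v}$ and outputs $Z_v(x)=\hat\mu_1(\mathcal S_v,x)$. A node of level $\ell\ge2$ is trained on the *rows*

$$\mathcal S_v=\{(X_i,Z_{s(v,i)}(X_i),Y_i)\}_{i\in T_v}$$

and outputs

$$Z_v(x)=\hat\mu_\ell\big(\mathcal S_v,x,Z_{s(v,J)}(x)\big),$$

where $J$ is drawn afresh and uniformly from $T_v$ at each evaluation. Outputs may copy inputs, so skip connections and running sums are allowed. The training phase of Marques F. (2025) has $L=1$ and $N=K$.

The *future row* of $v$ is $(X_{n+1},Z_{s(v,J)}(X_{n+1}),Y_{n+1})$. The *shift* $\delta_v$ is the total variation distance between the law of the future row and the law of a uniformly chosen row of $\mathcal S_v$.

A *descent* from a node $V_0$ draws $I_t$ uniformly from $T_{V_t}$ and sets $V_{t+1}=s(V_t,I_t)$, until it reaches level 1. Unless stated otherwise, descents start at the root. In that case $V_t$ has level $L+1-t$, and we call $t$ its *depth*. The models that process a future observation form such a descent.

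The *footprint* of a node collects the units on which it can depend. It is $F_v=T_v$ at level 1, and

$$F_v=T_v\cup\bigcup_{i\in T_v}F_{s(v,i)}$$

at higher levels. Row $i$ of $v$ *leaks* if $i\in F_{s(v,i)}$, and a design is *leak-free* if no row leaks. The next result gives this notion its statistical meaning. All proofs are in the Appendix.

**Proposition 1.**

(a) *The shift $\delta_v$ is at most the fraction of rows of $v$ that leak.*

(b) *All shifts vanish, for all learners and all i.i.d. data, if and only if the design is leak-free.*

(c) *Suppose that, for all learners and all i.i.d. data, the randomly ordered rows of each node above level 1 are exchangeable with its future row. Then the training sets along every descent are disjoint.*

The necessity claims use only learners that compute sample means. By (c), full exchangeability forces sample splitting. Equality of the marginal laws is weaker, and permits reuse.

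Leak-free designs also support calibration at every node. For a fixed conformity function $\rho$, let $\hat r_v$ be the $\lceil(1-\alpha)(m_v+1)\rceil$-th smallest of the scores $\rho(Y_i,Z_{s(v,i)}(X_i))$, for $i\in T_v$, with $\hat r_v=\infty$ if this rank exceeds $m_v$. Define

$$C_v=\{y:\rho(y,Z_{s(v,J)}(X_{n+1}))\le\hat r_v\}.$$

The following auxiliary fact comes from the standard fold-by-fold argument, as in Bian and Barber (2023).

**Proposition 2.** *For i.i.d. data, a leak-free design and arbitrary learners, a node $v$ with $k_v$ distinct suppliers satisfies*

$$\Pr(Y_{n+1}\in C_v)\ge1-\alpha-\sqrt{\frac{\pi k_v}{2m_v}}.$$

A meta-learner of any complexity is covered by placing it at level $L$ and using the root only to calibrate.

## 3. Leak-free stack

Define the *reuse factor* of a design as

$$\Gamma=\frac1n\sum_{t=0}^{L}\mathbb E\,m_{V_t}.$$

It counts how many times the sample is used along the path that produces a prediction. Sample splitting has $\Gamma\le1$, and the usual $K$-fold stack has $\Gamma=2-1/K$. In the ordered scheme, each unit gets its features from a model trained on the preceding units. Training sets then halve on average at each step of a descent, so $\Gamma$ is at most about 2, however deep the stack is.

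Larger values are obtained by the following *zoned design*. Choose disjoint sets of units: a *core*, possibly empty, and several *zones*, each divided into $Q$ cells of equal size. Fix an integer $w\ge1$, with $w\le Q$ if the core is empty.

1. A node at depth $t$ is a pair $(t,D)$, where $D$ is a set of cells of zone $\lfloor t/w\rfloor$. It trains on the core and on the cells of that zone outside $D$. The root is $(0,\emptyset)$.
2. If $w$ does not divide $t+1$, a row in cell $q$ is supplied by $(t+1,D\cup\{q\})$, and a core row by $(t+1,D)$.
3. If $w$ divides $t+1$, every row is supplied by $(t+1,\emptyset)$.

We keep only the nodes reachable from the root. There are at most $2^Q$ at each level. Only core rows can leak, because deleted cells and finished zones never return. With one zone, no core and $w=L+1$, this is nested cross-validation with identical fits merged.

**Theorem 3.** *Every leak-free design with $\Gamma\ge1$ satisfies*

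$$N+1\ge\frac{e^{\Gamma-1}}{\Gamma}.$$

*Conversely, for suitably divisible $n$:*

(a) *For every $L$, there is a leak-free design with $\Gamma=1+L/2$ and $N\le4^\Gamma$.*

(b) *For every integer $1\le r\le L+1$, there is a leak-free design with $N\le L4^r$ and $m_v\ge rn/(4(L+1))$ at every node.*

Thus the largest reuse factor available with $N$ fits is $\Theta(\log N)$, with upper and lower bounds asymptotically within a factor $\log4<1.39$. With a budget of $L^c$ fits, for fixed $c>1$, the training size that can be guaranteed to every model is $\Theta(n\log L/L)$. Sample splitting already gives $n/(L+1)$.

Stacking is usually run in the opposite regime, where every model sees most of the data. For an integer $K\ge2$, let $N(L,K)$ be the least number of fits in a leak-free design with $m_v\ge(1-1/K)n$ at every node, minimized also over $n$. A design for $n$ units gives one for every multiple of $n$.

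**Theorem 4.** *For all $L\ge1$ and $K\ge2$,*

$$(K-1)^L\le N(L,K)\le(eK)^L,$$

*and the lower bound holds for the fits at level 1 alone. Moreover,*

$$\lim_{K\to\infty}\frac{N(L,K)}{K^L}=1\quad\text{for each }L,\qquad\text{and}\qquad\lim_{K\to\infty}\ \limsup_{L\to\infty}\frac{N(L,K)^{1/L}}{K}=1.$$

Nesting $K$-fold cross-validation $L$ times in the naive way costs about $K^L$ fits and leaves the base-learners a fraction $(1-1/K)^L$ of the data. Theorem 4 says that, for asymptotically the same cost, the loss of data need not compound. Nested cross-validation on $LK$ cells also loses only $1/K$ of the data, but for large $K$ it needs $L^L/L!$ times as many fits as the optimum.

For $L=2$ and a prime power $K$, there is an explicit design with $K^2+K$ base fits and $K^2$ meta-learner fits. Label $K^2$ cells by the points of the affine plane of order $K$. Fit the base-learners once without each line, which amounts to $K+1$ runs of $K$-fold cross-validation. The meta-learner that scores cell $p$ trains on all the other cells, and takes the features of cell $q$ from the fit that omitted the line through $p$ and $q$.

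## 4. Leaking stack

The preceding bounds leave two possibilities open. A cheap design might have small, though nonzero, shift. Also, a long chain of dependence might be harmless when each level passes on only a few coarse features. The next result excludes both. Define the *mean shift* and the *mean coverage* by

$$\bar\delta=\frac1L\sum_{t=0}^{L-1}\mathbb E\,\delta_{V_t},\qquad \bar c=\frac1L\sum_{t=0}^{L-1}\Pr(Y_{n+1}\in C_{V_t}),$$

for a descent independent of everything else.

**Theorem 5.** *Let $L\ge3$, $0<\gamma<1$, $0<\alpha\le1/2$, $0<\eta\le\alpha/6$ and $n\ge16\log(1/\eta)/(\alpha\gamma)$. There are an i.i.d. data distribution with $Y\in\{-1,1\}$ and symmetric learners, each with*

$$M=\left\lceil\frac{2\log(L/\eta)}{\eta\gamma}\right\rceil+2$$

*outputs in $\{-1,0,1\}$, such that the following holds for every design with all $m_v\ge\gamma n$. Put*

$$\theta=6\sqrt{\frac{\log N}{\gamma L}}+3\eta.$$

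(a) *The mean shift satisfies $\bar\delta\ge1-\theta$.*

(b) *For $\rho(y,z)=\mathbf 1\{y\ne z_1\}$, the mean coverage satisfies $\bar c\le2\theta/\alpha$.*

(c) *Let $Z_{n+1}$ be the stack output in the future row of the root. Let $C\subset\{-1,1\}$ be computed from $Z_{n+1}$, the training data, the fitted models and any independent calibration sample. If $\Pr(Y_{n+1}\in C)\ge1-\alpha$, then*

$$\mathbb E|C|\ge2(1-\alpha)-12\theta/\alpha.$$

(d) *If the design is leak-free, the last coordinate of $Z_{n+1}$ equals $Y_{n+1}$ with probability at least $1-\alpha$.*

A set that ignores the data and includes each label with probability $1-\alpha$ has expected size $2(1-\alpha)$. Therefore, when $\log N=o(\gamma L)$ and $\eta$ is small, the output of this stack is almost worthless however it is calibrated. The same learners in a leak-free design give a valid singleton. For fixed $\eta$ and $\gamma$, they pass only $O(\log L)$ bits per row, regardless of $n$.

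The rate in (a) cannot be improved.

**Proposition 6.** *Let $L\ge3$, $0<\gamma\le1/2$ and $N\ge L^2$. For all sufficiently large $n$, there is a design with at most $N$ fits and all $m_v\ge\gamma n$ such that, for all learners and all exchangeable data,*

$$1-\bar\delta\ge\frac1{75}\min\left\{1,\sqrt{\frac{\log N}{\gamma L}}\right\}.$$

Combining this with Theorem 5 for small $\eta$ gives, in the same range and with universal constants,

$$\max_{\text{designs}}\ \inf_{\text{learners, data}}\ (1-\bar\delta)\ \asymp\ \min\left\{1,\sqrt{\frac{\log N}{\gamma L}}\right\}.$$

In particular, guaranteeing any fixed positive overlap takes $\exp(\Omega(\gamma L))$ fits.

## 5. Concluding remarks

The second use of the sample in stacked conformal prediction is cheap because it involves a single level of cross-fitting. Each further leak-free use multiplies the cost. If only validity at the top is wanted, a held-out sample provides it at any depth. The exponential cost is that of giving every level the right inputs, and Theorem 5(c) shows that calibration cannot replace this.

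These are worst-case results for schemes that treat learners as black boxes and pass their outputs unchanged. The learners in Theorem 5 are built to transmit responses, and particular learners may leak far less. We have not determined the exact base in Theorem 3, which lies between $e$ and $4$, or the exact growth rate of $N(L,K)$ for fixed $K$. For filters with a fixed error rate, Lovett and Porat (2013) showed that the counting bound is not tight, which suggests that $K-1$ is not the answer to the latter question.

## Appendix: Proofs

**Proof of Proposition 1.** By induction on the level, the random function $Z_u$ depends on the data only through the units in $F_u$. If $i\notin F_u$, exchanging units $i$ and $n+1$ shows that $(X_i,Z_u(X_i),Y_i)$ and $(X_{n+1},Z_u(X_{n+1}),Y_{n+1})$ have the same law. The two laws defining $\delta_v$ are uniform mixtures of these over $i\in T_v$, with $u=s(v,i)$. This proves (a) and the sufficiency in (b).

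For necessity, let the $Y_i$ be independent uniform signs. Let level 1 output the mean of its responses. Let each higher level output the mean, over its rows, of the response plus the incoming feature. Induction gives

$$Z_u=\sum_{j=1}^na_{u,j}Y_j,$$

with $a_{u,j}>0$ for $j\in F_u$ and $a_{u,j}=0$ otherwise. The product of feature and response has mean zero in the future row of $v$. In a uniformly chosen training row, its mean is $m_v^{-1}\sum_{i\in T_v}a_{s(v,i),i}$. Hence $\delta_v=0$ implies that no row of $v$ leaks.

Under the hypothesis of (c), the feature of one random row is also uncorrelated with the response of another, because the latter row can be exchanged with the future row. The coefficients are nonnegative, so $a_{s(v,i),j}=0$ for all $i,j\in T_v$. Thus $T_v$ is disjoint from the footprints of all its suppliers, and these contain every later training set of a descent through $v$. ∎

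**Proof of Proposition 2.** Let supplier $u$ serve $n_u$ rows of $v$. These units lie outside $F_u$. Given the fitted models at and below $u$, their scores are therefore i.i.d. Their distribution function $G_u$ is that of a future score supplied by $u$. Let $\hat G_u$ be their empirical distribution function.

Massart (1990) proved that $\Pr(\sup|\hat G_u-G_u|>x)\le2e^{-2n_ux^2}$ for all $x>0$. Integrating gives $\mathbb E\sup|\hat G_u-G_u|\le\sqrt{\pi/(2n_u)}$. Since $\sum_u(n_u/m_v)\hat G_u(\hat r_v)\ge1-\alpha$,

$$\Pr(Y_{n+1}\in C_v)=\mathbb E\sum_u\frac{n_u}{m_v}G_u(\hat r_v)\ge1-\alpha-\frac{\sqrt{\pi/2}}{m_v}\sum_u\sqrt{n_u}.$$

Finally, $\sum_u\sqrt{n_u}\le\sqrt{k_vm_v}$ by the Cauchy–Schwarz inequality. ∎

The next lemma gives the lower bounds in Theorems 3 and 4. For a descent and a node $u$, write

$$q_t(u)=\frac{|T_{V_t}\setminus F_u|}{m_{V_t}}.$$

**Lemma 7.** *Consider a leak-free design. Let $b\in\{0,\dots,L\}$ be any function of the whole descent, and let $\mathcal U$ be a fixed set of nodes that always contains $V_b$. Then*

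$$\mathbb E\sum_{t<b}\log\frac1{q_t(V_b)}\le\log|\mathcal U|.$$

**Proof.** For a fixed node $u$ of depth $d$, put

$$W_u=\prod_{t<d}\frac{\mathbf 1\{I_t\notin F_u\}}{q_t(u)},$$

with $0/0=0$. Each factor has conditional mean at most one given the past, so $\mathbb EW_u\le1$.

For $t<b$ we have $I_t\notin F_{V_{t+1}}$ and $F_{V_b}\subset F_{V_{t+1}}$. All the indicators in $W_{V_b}$ are therefore one, and the sum in the statement equals $\log W_{V_b}$. By Jensen's inequality,

$$\mathbb E\log W_{V_b}\le\log\mathbb E\sum_{u\in\mathcal U}W_u\le\log|\mathcal U|.\qquad∎$$

**Proof of Theorem 3.** For $0\le t\le L$, put $f_t=|F_{V_t}|/n$, $g_t=m_{V_t}/n$ and $\Delta_t=f_t-f_{t+1}$, with $f_{L+1}=0$. Then $g_t\le f_t$, $\Delta_t\ge0$ and $\sum_t\Delta_t\le1$.

Fix $y\in(0,1)$. Let $b$ be the last depth at which $f_b\ge y$, or zero if there is none. Then $t<b$ exactly when $y\le f_{t+1}$. For such $t$, both $T_{V_t}$ and $F_{V_b}$ lie in $F_{V_t}$, so

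$$q_t(V_b)\le\min\left\{1,\frac{f_t-y}{g_t}\right\}.$$

Apply Lemma 7 with $\mathcal U$ the set of all nodes, integrate over $y$, and substitute $x=f_t-y$. Writing $\log_+=\max\{\log,0\}$, we obtain

$$\log(N+1)\ge\mathbb E\sum_{t=0}^L\int_{\Delta_t}^{f_t}\log_+\frac{g_t}{x}\,dx.$$

For any $a\ge1$, truncating the integrand at $\log a$ gives

$$\int_{\Delta_t}^{f_t}\log_+\frac{g_t}x\,dx\ge\int_0^{g_t}\min\left\{\log a,\log\frac{g_t}x\right\}dx-\Delta_t\log a=g_t\left(1-\frac1a\right)-\Delta_t\log a.$$

Hence $\log(N+1)\ge\Gamma(1-1/a)-\log a$. Taking $a=\Gamma$ proves the lower bound.

For (a), use the zoned design with no core, one zone and $Q=w=L+1$. It has $N=2^{L+1}-2$ and $\Gamma=\sum_{t=0}^L(1-t/Q)=1+L/2$.

For (b), use no core, $Q=2r$, $w=r$, and $\lceil(L+1)/r\rceil\le2(L+1)/r$ equal zones that exhaust the sample. Every node trains on more than half of a zone, and each level has at most $4^r$ nodes. ∎

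**Proof of Theorem 4.** Every footprint omits at most $n/K$ units, so $q_t(u)\le1/(K-1)$. Lemma 7, with $b=L$ and $\mathcal U$ the nodes of level 1, gives the lower bound. Nested cross-validation on $LK$ cells meets the size requirement with $\sum_{t=1}^L\binom{LK}t\le(eK)^L$ fits.

For the limits, fix integers $a\ge3$ and $0\le r<L$. Divide the sample into $Q=aLK$ equal cells and put $k=(a-1)L$. Let $\mathcal C$ be a family of $k$-sets of cells such that every $(L-r)$-set is contained in some member.

A node is specified by its depth and a set $D$ of omitted cells, and it trains on all the other cells. The root omits nothing. The supplier of a row in cell $q$ omits $D\cup\{q\}$, with one exception: a supplier at depth $L-r$ omits a member of $\mathcal C$ containing $D\cup\{q\}$.

Omitted sets only grow along a descent, so the design is leak-free. At most $k+r\le Q/K$ cells are ever omitted, so the size requirement holds. Counting nodes gives

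$$N(L,K)\le\sum_{t<L-r}\binom Qt+|\mathcal C|\sum_{j\le r}\binom Qj.\tag{1}$$

*Fixed $L$.* Take $r=0$. Rödl (1985) proved that, for fixed $k>L$ and $Q\to\infty$, the $L$-subsets of a $Q$-set can be covered by $(1+o(1))\binom QL/\binom kL$ sets of size $k$. Here

$$\binom QL\Big/\binom kL\le\left(\frac Q{k-L}\right)^L=\left(\frac{aK}{a-2}\right)^L.$$

The first sum in (1) is $O(K^{L-1})$. Therefore $\limsup_{K}N(L,K)/K^L\le(a/(a-2))^L$. Letting $a\to\infty$ and using the lower bound proves the first limit.

*Growing $L$.* Take $r=\lfloor L/a\rfloor$. A uniform $k$-set contains a given $(L-r)$-set with probability at least $p=((a-2)/(aK))^{L-r}$. Thus $\lceil Q/p\rceil$ independent $k$-sets fail to form a cover with probability at most $2^Qe^{-Q}<1$, and we may take $|\mathcal C|\le\lceil Q/p\rceil$. Using $\sum_{j\le d}\binom Qj\le(eQ/d)^d$ in (1),

$$\limsup_{L\to\infty}N(L,K)^{1/L}\le\max\left\{\left(\frac{ea^2K}{a-1}\right)^{1-1/a},\ K\left(\frac a{a-2}\right)^{1-1/a}(ea^2)^{1/a}\right\}.$$

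Divide by $K$, let $K\to\infty$, and then let $a\to\infty$. The right side tends to one, which matches the lower bound. ∎

Theorem 5 needs a quantitative version of the footprint. Let $p_u(i)$ be the probability that a descent started at $u$ visits a node, possibly $u$ itself, whose training set contains $i$.

**Lemma 8.** *If $L\ge3$ and all $m_v\ge\gamma n$, then*

$$h:=\frac1L\sum_{t=0}^{L-1}\mathbb E\big[1-p_{V_{t+1}}(I_t)\big]\le6\sqrt{\frac{\log N}{\gamma L}}.$$

**Proof.** If $i\in T_u$, then $p_u(i)=1$. Otherwise, above level 1, $p_u(i)$ is the average of $p_{s(u,j)}(i)$ over $j\in T_u$. Hence $p_{V_t}(i)$ is a supermartingale for each $i$, and

$$\phi_t=\frac1n\sum_{i=1}^n\mathbb E\,p_{V_t}(i)$$

is a nonincreasing sequence in $[0,1]$.

Fix depths $0\le a<b\le L$. For a node $u$ of depth $b$, let $\xi_t(u)=1-p_u(I_t)$, and let $\bar\xi_t(u)$ be the average of $1-p_u$ over $T_{V_t}$. Since $e^x\le1+(e-1)x$ on $[0,1]$, successive conditioning gives

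$$\mathbb E\exp\sum_{t=a}^{b-1}\big(\xi_t(u)-(e-1)\bar\xi_t(u)\big)\le1.$$

Summing over $u$ and applying Jensen's inequality, as in Lemma 7,

$$\sum_{t=a}^{b-1}\mathbb E\,\xi_t(V_b)\le\log N+(e-1)\sum_{t=a}^{b-1}\mathbb E\,\bar\xi_t(V_b).\tag{2}$$

For the left side, condition on the descent up to $V_{t+1}$, including $I_t$. The supermartingale property gives $\mathbb E\,\xi_t(V_b)\ge\mathbb E[1-p_{V_{t+1}}(I_t)]$.

For the right side, use $p_{V_t}=1$ on $T_{V_t}$ to write

$$\mathbb E[\bar\xi_t(V_b)\mid V_t]=\frac1{m_{V_t}}\sum_{i\in T_{V_t}}\big(p_{V_t}(i)-\mathbb E[p_{V_b}(i)\mid V_t]\big).$$

The summand is nonnegative for every $i\le n$, so we may extend the sum to all units. It follows that $\mathbb E\,\bar\xi_t(V_b)\le(\phi_a-\phi_b)/\gamma$.

Now divide $\{0,\dots,L-1\}$ into $\lceil L/w\rceil$ intervals of length at most $w$, and add (2) over them. The differences $\phi_a-\phi_b$ telescope, giving

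$$Lh\le\left(\frac Lw+1\right)\log N+\frac{(e-1)w}\gamma.$$

We have $\log N\ge1$ because $N\ge L\ge3$. We may assume $\log N\le\gamma L$, since otherwise the claim is trivial. Take $w=\lceil\sqrt{\gamma L\log N}\rceil\le2\sqrt{\gamma L\log N}$. The right side is then at most $2e\sqrt{L\log N/\gamma}$, and $2e<6$. ∎

**Proof of Theorem 5.**

*The distribution.* Let $B=\max\{1,\lfloor\gamma n/\log(L/\eta)\rfloor\}$. Consider $G=(M-2)B$ addresses, divided into $B$ blocks of size $M-2$. These choices give

$$n/G\le\eta,\qquad L(1-1/B)^{\gamma n}\le\eta.\tag{3}$$

Let $X=(A,U_1,\dots,U_L,\Lambda,S)$ have independent uniform coordinates, where $A$ is an address, each $U_\ell$ is a block, $\Lambda\in\{2,\dots,L\}$ and $S\in\{-1,1\}$. The response $Y$ equals $S$, with its sign flipped independently with probability $\alpha/2$.

*The learners.* Each fit $v$ builds a table $\tau_v$ from addresses to $\{-1,0,1\}$. At level $\ell$, its first output is the *lookup* $\tau_v(A)$. Its next $M-2$ outputs are the table entries in block $U_\ell$.

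To build the table, each row $j$ reports the sign $Y_j$ for address $A_j$. If $\ell\ge2$, the row also reports the nonzero entries for block $U_{j,\ell-1}$ found in its features. The entry at an address is the largest sign reported for it, or zero if there is no report. By induction, every nonzero entry is the response of a training unit with that address.

The last output is zero at level 1. At level $\ell\ge2$, the learner compares two predictors of $Y$ on its rows: $S$ and the incoming lookup. It selects the one with fewer errors, preferring $S$ in a tie. Its last output is the selected predictor when $\Lambda=\ell$, and a copy of the incoming last output otherwise.

*Responses travel up the stack.* We claim that, for every fit $u$ and every $i\le n$,

$$\Pr(\tau_u(A_i)\ne Y_i)\le1-p_u(i)+2\eta.\tag{4}$$

Condition on $A_i$ and construct a path from $u$. At a node $v$ of level $\ell\ge2$, choose uniformly among the rows $j\in T_v$ whose block $U_{j,\ell-1}$ contains $A_i$, and move to $s(v,j)$. If there is no such row, choose $j$ uniformly from $T_v$ and call the path broken.

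The blocks are i.i.d. over units and levels, and the current node depends only on blocks of higher levels and on earlier random choices. By symmetry, the chosen row is uniform in $T_v$ given the past. The path is therefore a descent, and by (3) it is broken with probability at most $\eta$.

If the path is unbroken and visits a node trained on $i$, a nonzero entry at $A_i$ is passed back along it to $u$. This entry equals $Y_i$ unless another training unit has address $A_i$, which has probability at most $\eta$. This proves (4).

Let $e_v$ be the fraction of rows of $v$ in which the lookup differs from the response. By (4) and Lemma 8,

$$\frac1L\sum_{t=0}^{L-1}\mathbb E\,e_{V_t}\le\theta-\eta.\tag{5}$$

In a future row, the lookup is zero unless $A_{n+1}$ is the address of a training unit. It therefore equals the response with probability at most $\eta$.

*Part (a).* Comparing the probabilities that the lookup equals the response gives $\delta_v\ge1-\mathbb Ee_v-\eta$. Now apply (5).

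*Part (b).* The threshold $\hat r_v$ is positive only if at least $\lfloor\alpha(m_v+1)\rfloor$ scores are positive. This number is at least $\alpha m_v/2$, because $\alpha m_v\ge1$. By Markov's inequality,

$$\Pr(Y_{n+1}\in C_v)\le\frac{2\,\mathbb Ee_v}{\alpha}+\eta.$$

Averaging and using (5) proves the claim.

*Part (c).* The number of errors of $S$ on $T_v$ is binomial with parameters $m_v$ and $\alpha/2$. By Chernoff's bound, its error fraction is below $\alpha/4$ with probability at most $e^{-\alpha m_v/16}\le\eta$. Thus $v$ selects $S$ with probability at most $4\,\mathbb Ee_v/\alpha+\eta$.

Let $E$ be the event that the node of level $\Lambda_{n+1}$ on the future observation's descent selected $S$. The depth of this node is uniform on $\{1,\dots,L-1\}$. Since $L/(L-1)\le3/2$, inequality (5) gives

$$\Pr(E)\le\frac{6(\theta-\eta)}\alpha+\eta\le\frac{6\theta}\alpha.$$

Neither the event $E$ nor, outside $E$, the vector $Z_{n+1}$ involves $(S_{n+1},Y_{n+1})$. Outside $E$, the response is therefore a uniform sign independent of $C$. Hence

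$$1-\alpha\le\Pr(Y_{n+1}\in C)\le\Pr(E)+\tfrac12\,\mathbb E|C|,$$

which proves the claim.

*Part (d).* In a leak-free design, Proposition 1 gives $\mathbb E[1-e_v]\le\eta$, so $\Pr(e_v<1/2)\le2\eta$. By Hoeffding's inequality, the error fraction of $S$ exceeds $1/2$ with probability at most $e^{-m_v/8}\le\eta$. Thus $\Pr(E)\ge1-3\eta$. On $E$ the last output is $S_{n+1}$, so it is correct with probability at least $1-\alpha/2-3\eta\ge1-\alpha$. ∎

**Proof of Proposition 6.** If $\gamma<1/L$, replace it by $1/L$, which leaves the claimed bound unchanged. Put

$$Q=\min\{\lfloor\log_2(N/L)\rfloor,\lfloor\gamma L\rfloor\},\qquad w=\lfloor\sqrt{\gamma LQ}\rfloor.$$

Since $N/L\ge\sqrt N\ge3$, we have $Q\ge\frac13\min\{\log N,\gamma L\}$. Also, $1\le w\le\gamma L$ and $\gamma LQ\le4w^2$.

Use the zoned design with a core of $\gamma n$ units and $\lfloor L/w\rfloor+1\le2L/w$ zones of $zn$ units each, where $z=w/(4L)\le\gamma/4$. We ignore rounding for the moment. The zones occupy at most half of the sample, and the design has at most $L2^Q\le N$ fits.

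At each step of a descent, a given undeleted cell of the current zone is chosen with probability at least

$$\frac{z/Q}{\gamma+z}\ge\frac w{5\gamma LQ}\ge\frac1{20w}.$$

During the $w$ steps spent in a zone, each of its cells is therefore chosen with probability at least $1-e^{-1/20}\ge1/21$. At least $L/(2w)$ zones are used for a full $w$ steps, and rows in a zone never leak. By Proposition 1(a),

$$1-\bar\delta\ge\frac1L\cdot\frac L{2w}\cdot\frac Q{21}\ge\frac1{42}\sqrt{\frac Q{\gamma L}}\ge\frac1{73}\min\left\{1,\sqrt{\frac{\log N}{\gamma L}}\right\}.$$

Rounding the core size up and the cell sizes down changes these estimates by a factor $1+o(1)$ as $n\to\infty$, which gives the stated constant. ∎
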